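# A short proof of existence and optimality conditions for TGV-based image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimization of the Total Generalized Variation (TGV) under interval constraints on the coefficients with respect to a Riesz basis is considered. The setting is that of Bredies and Holler: the domain is planar, bounded and Lipschitz, the dual basis lies in BV, and the feasible set has an interior point once finitely many constraints are removed. Their existence theorem and optimality system are given a short proof, for any order of TGV and any number of channels. One estimate for smooth test fields replaces the minimum representation of TGV and the theory of tensor fields of bounded deformation, and the multipliers are found in finite dimensions. The proof also shows that, in this setting, the additional assumption on half-bounded intervals in the original theorem can be dropped.

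**Mathematical subject classification:** 49J45, 49K30, 94A08

**Keywords:** Total Generalized Variation, interval constraints, non-coercive minimization, optimality conditions.

## 1 Introduction

This work gives a simpler analysis of the variational problem

$$\min_u\ \mathrm{TGV}^k_\alpha(u)+\mathcal I_{U_D}(u),\qquad U_D=\{u \mid (Au)_n\in J_n\text{ for all }n\},$$

which Bredies and Holler [8] proposed as a common model for JPEG decompression, JPEG 2000 decompression and zooming. Here $A$ is the transform associated with a Riesz basis, the $J_n$ are closed intervals, and $\mathcal I_{U_D}$ is zero on $U_D$ and infinite elsewhere. Their main result, [8, Theorem 3.3], gives existence of a solution and characterizes all solutions by an optimality system. It assumes the standing hypothesis (A), recalled in Subsection 3.1, and a condition $(\mathrm{EX}_k)$ on the half-bounded intervals. We prove all of its conclusions from (A) alone.

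The proof in [8] draws on two bodies of theory. The first concerns tensor fields of bounded deformation [6, 7]. It supplies a minimum representation of TGV, a Poincaré-type inequality and a strict approximation theorem. The second consists of Auslender's theorem on non-coercive problems [4], a chain rule and two sum rules for subdifferentials, one of them due to Attouch and Brezis [3]. The later treatment of weighted second-order TGV in [9] also passes through the minimum representation. We know of no proof of the theorem along other lines.

Each body of theory is replaced here by one observation.

- Test fields with $\operatorname{div}\psi_l\approx\psi_{l+1}$ in $L^{d+1}$ are *uniformly* close to the successive divergences of a single test field. The resulting estimate, Proposition 2.1, yields both the bound of TV in terms of TGV and the $L^1$ norm, and the subdifferential of TGV.
- Under (A), every $u\in L^2$ satisfies all but finitely many constraints with a uniform margin (Lemma 3.1). Existence then follows by the direct method, and the multipliers come from a finite-dimensional problem.

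Apart from basic functional analysis, we quote only the classical embeddings of BV and the optimality condition for a finite convex function on $\mathbb R^n$.

Several ingredients have well-known origins. The operator in Lemma 2.1 averages line integrals over a cone, as in the formulas of Sobolev, Smith [14] and Bogovskiĭ [5]. See [12] for a general theory, including the related constructions of Reshetnyak and of Oh and Tataru. Mollification with an inward shift is classical, and density results under pointwise constraints are obtained by mollification in [10, 11]. The additional difficulty for TGV is to preserve the bounds on a field and on its divergences simultaneously, and Proposition 2.1 resolves it. Lemma 3.1 is a form of local polyhedrality, cf. [2]. Normalizing an unbounded minimizing sequence is the usual recession argument [4, 8], and discarding constraints along a recession direction is familiar from problems with finitely many linear constraints. The closedness argument in Proposition 3.2 is that of [8].

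Section 2 fixes notation and proves the estimate for test fields. Section 3 states the model, proves existence, and ends with the optimality system in Theorem 3.2.

## 2 Functional-analytic background

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $m,k\in\mathbb N$, and $\alpha=(\alpha_0,\dots,\alpha_{k-1})\in(0,\infty)^k$. We write $L^p=L^p(\Omega,\mathbb R^m)$ and $(u,v)=\int_\Omega u\cdot v$. Functions on $\Omega$ are extended by zero to $\mathbb R^d$. The letter $C$ denotes constants that depend only on $\Omega,m,k,\alpha$.

### 2.1 Tensor fields and total variation

Let $\mathrm{Sym}^r$ be the space of symmetric $r$-linear forms on $\mathbb R^d$ with the Frobenius inner product, so that $T\cdot y^{\otimes r}=T(y,\dots,y)$. We give $(\mathrm{Sym}^r)^m$ the Euclidean product norm and put
$$\mathcal D_r=C_c^\infty(\Omega,(\mathrm{Sym}^r)^m).$$
The divergence $\operatorname{div}f=\sum_i\partial_if(e_i,\cdot)$ acts on each channel separately. For a scalar function $\varphi$ and a fixed $y\in\mathbb R^d$,

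$$\operatorname{div}(\varphi f)=\varphi\operatorname{div}f+f(\nabla\varphi,\cdot),\qquad \operatorname{div}(\varphi\,y^{\otimes(r+1)})=(y\cdot\nabla\varphi)\,y^{\otimes r}.\tag{1}$$

The total variation of $u\in L^1$ is
$$\mathrm{TV}(u)=\sup\{(u,\operatorname{div}\psi)\mid\psi\in\mathcal D_1,\ \|\psi\|_\infty\le1\},$$
and $\mathrm{BV}$ is the space on which the norm $\|u\|_1+\mathrm{TV}(u)$ is finite. It embeds continuously into $L^{d/(d-1)}$ and compactly into $L^1$ [1, Corollary 3.49].

### 2.2 The total generalized variation functional

**Definition 2.1.** For $u\in L^1$,
$$\mathrm{TGV}^k_\alpha(u)=\sup\big\{(u,\operatorname{div}^k\xi)\ \big|\ \xi\in\mathcal D_k,\ \|\operatorname{div}^l\xi\|_\infty\le\alpha_l\text{ for }0\le l<k\big\}.$$

We abbreviate this to $\mathrm{TGV}(u)$. Test fields of class $C_c^k$, as used in [8], give the same value, since mollifying such a field preserves the bounds.

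By its definition, TGV is a seminorm with values in $[0,\infty]$ and is weakly lower semi-continuous on $L^p$ for $1\le p<\infty$. It satisfies $\mathrm{TGV}\le\alpha_{k-1}\mathrm{TV}$, as the choice $\psi=\operatorname{div}^{k-1}\xi/\alpha_{k-1}$ shows. It vanishes exactly when the distribution $\nabla^ku$ does, that is, on the finite-dimensional space $\mathcal P$ of $\mathbb R^m$-valued polynomials of degree less than $k$. In particular, adding an element of $\mathcal P$ does not change TGV.

As $\Omega$ is Lipschitz, there are finitely many open sets $O_j$ covering $\overline\Omega$, and open balls $B_j$, such that

$$z+ty\in\Omega\qquad\text{for all }z\in\overline\Omega\cap O_j,\ y\in B_j,\ 0<t\le1.\tag{2}$$

Indeed, near a boundary point $\Omega$ has the form $\{x_d>\gamma(x')\}$ in suitable coordinates, with $\gamma$ being $L$-Lipschitz. There one takes $O_j$ small and $B_j$ a small ball near the origin in the cone $\{y_d>L|y'|\}$. Interior points are trivial. We fix non-negative functions $\varphi_j\in C_c^\infty(O_j)$ and $\rho_j\in C_c^\infty(B_j)$ with $\sum_j\varphi_j=1$ on $\overline\Omega$ and $\int\rho_j=1$.

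The first step is to invert the divergence up to a smoothing operator.

**Lemma 2.1.** *For $0\le r<k$ there are linear maps $R:\mathcal D_r\to\mathcal D_{r+1}$ and $S:\mathcal D_r\to\mathcal D_r$ with*
$$\operatorname{div}Rf=f-Sf,\qquad \|Rf\|_\infty+\|Sf\|_{C^k}\le C\|f\|_{d+1}.$$

*Proof.* We may assume $m=1$. The symmetric operator
$$G_jT=\int\rho_j(y)\,(T\cdot y^{\otimes r})\,y^{\otimes r}\,dy$$
on $\mathrm{Sym}^r$ is positive definite, because for $T\ne0$ the polynomial $T(y,\dots,y)$ cannot vanish on an open set. Hence $\omega_j(y)=\rho_j(y)\,G_j^{-1}y^{\otimes r}$ satisfies

$$\int(\omega_j(y)\cdot T)\,y^{\otimes r}\,dy=T\qquad\text{for all }T\in\mathrm{Sym}^r.\tag{3}$$

With $f_j=\varphi_jf$, define
$$\begin{aligned}
Rf(x)&=\sum_j\int_0^1\!\!\int\big(\omega_j(y)\cdot f_j(x-ty)\big)\,y^{\otimes(r+1)}\,dy\,dt,\\
Sf(x)&=\sum_j\int\big(\omega_j(y)\cdot f_j(x-y)\big)\,y^{\otimes r}\,dy.
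\end{aligned}$$
Both fields are smooth. They are supported in the union of the compact sets $\operatorname{supp}f_j+[0,1]\operatorname{supp}\rho_j$, which lie in $\Omega$ by (2). By (1) and (3),
$$\operatorname{div}Rf(x)=-\sum_j\int\!\!\int_0^1\partial_t\big(\omega_j(y)\cdot f_j(x-ty)\big)\,dt\;y^{\otimes r}\,dy=f(x)-Sf(x).$$

Hölder's inequality gives $\int_{B_j}|f_j(x-ty)|\,dy\le Ct^{-d/(d+1)}\|f\|_{d+1}$. This is integrable over $t\in(0,1)$, which proves the bound on $Rf$. The bound on $Sf$ holds because each summand is a convolution of $f_j$ with a fixed smooth, compactly supported kernel. □

The next estimate allows us to test with fields that are only approximately divergences of one another.

**Proposition 2.1.** *Let $\psi_l\in\mathcal D_{k-l}$ for $0\le l<k$, and put $\eta=\sum_{l=0}^{k-2}\|\operatorname{div}\psi_l-\psi_{l+1}\|_{d+1}$. Then every $u\in L^1$ with $\mathrm{TGV}(u)<\infty$ satisfies*

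$$(u,\operatorname{div}\psi_{k-1})\le\mathrm{TGV}(u)\max_{0\le l<k}\frac{\|\psi_l\|_\infty}{\alpha_l}+C\eta\,\big(\mathrm{TGV}(u)+\|u\|_1\big).\tag{4}$$

*Proof.* Put $\xi_k=\psi_k=\operatorname{div}\psi_{k-1}$ and define, for $l=k-1,\dots,0$,
$$f_l=\xi_{l+1}-\operatorname{div}\psi_l,\qquad \xi_l=\psi_l+Rf_l.$$
Then $\|f_l\|_{d+1}\le\eta+C\|\xi_{l+1}-\psi_{l+1}\|_\infty$ and $\|\xi_l-\psi_l\|_\infty\le C\|f_l\|_{d+1}$. By downward induction, all these quantities are at most $C\eta$. Moreover $\operatorname{div}\xi_l=\xi_{l+1}-Sf_l$, so
$$\operatorname{div}^l\xi_0=\xi_l-\sum_{i<l}\operatorname{div}^{l-1-i}Sf_i\qquad(0\le l\le k).$$
The bound on $S$ therefore gives $\|\operatorname{div}^l\xi_0-\psi_l\|_\infty\le C\eta$ for $0\le l\le k$. Now (4) follows from the inequality
$$(u,\operatorname{div}^k\xi_0)\le\mathrm{TGV}(u)\max_{0\le l<k}\frac{\|\operatorname{div}^l\xi_0\|_\infty}{\alpha_l},$$
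which holds by Definition 2.1. □

**Corollary 2.1.** *For all $u\in L^1$ we have $\mathrm{TV}(u)\le C(\mathrm{TGV}(u)+\|u\|_1)$. In particular, $\mathrm{TGV}(u)<\infty$ if and only if $u\in\mathrm{BV}$.*

*Proof.* Apply (4) with $\|\psi_{k-1}\|_\infty\le1$ and all other $\psi_l$ equal to zero, so that $\eta\le C$. □

### 2.3 Riesz bases

A Riesz basis $(a_n)_n$ of $L^2$ is the image of an orthonormal basis under an isomorphism of $L^2$, see [15]. Consequently $Au=((u,a_n))_n$ defines an isomorphism $A:L^2\to\ell^2$, and there is a dual Riesz basis $(\tilde a_n)_n$ with $(a_i,\tilde a_n)=\delta_{in}$. Every $w\in L^2$ has a unique expansion $w=\sum_n\lambda_na_n$ with $\lambda\in\ell^2$, given by $\lambda_n=(w,\tilde a_n)$.

## 3 The general reconstruction model

### 3.1 Problem statement

Let $(a_n)_n$ be a Riesz basis of $L^2$ and let $(J_n)_n$ be non-empty closed intervals. For $N\subset\mathbb N$ put
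$$U_N=\{u\in L^2\mid(Au)_n\in J_n\text{ for all }n\in N\},\qquad U_D=U_{\mathbb N}.$$
These sets are convex and weakly closed. The problem is

$$\min_{u\in L^2}\ \mathrm{TGV}(u)+\mathcal I_{U_D}(u).\tag{5}$$

In this notation, the standing assumption of [8] reads

$$\text{(A)}\quad\begin{cases}d=2,\\ \tilde a_n\in\mathrm{BV}\text{ for all }n,\\ U_{\mathbb N\setminus W}\text{ has non-empty interior in }L^2\text{ for some finite }W\subset\mathbb N.\end{cases}$$

The last condition is used only through the following lemma.

**Lemma 3.1.** *Assume* (A). *For every $u\in L^2$ there are $\delta>0$ and a finite set $F\subset\mathbb N$ such that*
$$[(Au)_n-\delta,\ (Au)_n+\delta]\subset J_n\qquad\text{for all }n\notin F.$$

*Proof.* Let $u_0$ be an interior point of $U_{\mathbb N\setminus W}$. As $A$ is an isomorphism, $A(U_{\mathbb N\setminus W})$ contains a closed ball of some radius $2\delta>0$ around $Au_0$. Hence $(Au_0)_n+[-2\delta,2\delta]\subset J_n$ for $n\notin W$. The set
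$$F=W\cup\{n : |(Au)_n-(Au_0)_n|>\delta\}$$
has the required property, and it is finite because $A(u-u_0)\in\ell^2$. □

### 3.2 Existence of a solution

We first discard constraints that can be restored by adding a polynomial, and then apply the direct method.

**Proposition 3.1.** *Under* (A), *problem* (5) *has a solution, and its minimal value is finite.*

*Proof.* Take $F$ from Lemma 3.1 for $u=0$, and choose $z_n\in J_n$ for $n\in F$. Then $\sum_{n\in F}z_n\tilde a_n\in U_D\cap\mathrm{BV}$, so the infimum is finite.

For $N\subset\mathbb N$ let $\mathcal P_N=\{v\in\mathcal P\mid(Av)_n=0\text{ for all }n\in N\}$. Among the sets $N$ with

$$U_N\subset U_D+\mathcal P,\tag{6}$$

which include $N=\mathbb N$, choose one for which $\dim\mathcal P_N$ is maximal. Since $U_D\subset U_N$ and TGV is invariant under $\mathcal P$, it suffices by (6) to find a minimizer of TGV on $U_N$. Let $(u_i)_i$ be a minimizing sequence in $U_N$. After subtracting orthogonal projections we may assume $u_i\perp\mathcal P_N$. If the sequence is bounded in $L^2$, any weak cluster point is a minimizer.

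Suppose instead that $\|u_i\|_2\to\infty$ along a subsequence, and put $v_i=u_i/\|u_i\|_2$. Then $\mathrm{TGV}(v_i)\to0$, so $(v_i)_i$ is bounded in BV by Corollary 2.1. A further subsequence converges to some $v$, strongly in $L^1$ and weakly in $L^2$. We have $v\in\mathcal P$ and $v\perp\mathcal P_N$. Also $v\neq0$, since the embedding $\mathrm{BV}\hookrightarrow L^2$ gives
$$1=\|v_i\|_2\le C\big(\mathrm{TGV}(v_i)+\|v_i\|_1\big).$$

For $n\in N$ we have $\|u_i\|_2(Av_i)_n\in J_n$ and $(Av_i)_n\to(Av)_n$. Thus $J_n$ is unbounded above if $(Av)_n>0$, and unbounded below if $(Av)_n<0$. Put $N'=\{n\in N\mid(Av)_n=0\}$ and take any $u\in U_{N'}$. For each $n\in N$ there are two cases.

- If $(Au)_n\in J_n$, then $(A(u+tv))_n\in J_n$ for all $t\ge0$.
- If $(Au)_n\notin J_n$, then $(Av)_n\ne0$, so $(A(u+tv))_n\in J_n$ for all large $t$.

By Lemma 3.1 the second case occurs for only finitely many $n$. Hence $u+tv\in U_N$ for some $t$, which shows that $N'$ also satisfies (6). But $\mathcal P_{N'}\supset\mathcal P_N\oplus\mathbb Rv$, contradicting the choice of $N$. □

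**Remark 3.1.** Condition $(\mathrm{EX}_k)$ of [8] requires that there be only finitely many $n$ for which $J_n$ is half-bounded and $a_n\not\perp\mathcal P$. It does not follow from (A): take the cosine basis on a square, $k\ge2$, and $J_n=[-1,\infty)$ for $n\notin W$. The situation without $(\mathrm{EX}_k)$ was left open in [8, Remark 3.3]. Proposition 3.1 shows that, under (A), existence does not need it.

**Remark 3.2.** The same proof gives the variant in [8, Remark 3.2]. There $d=2$, the sequence $(a_n)_n$ in $L^2$ is arbitrary, $U_D\cap\mathrm{BV}\neq\emptyset$, and $(\mathrm{EX}_k)$ holds. Indeed, in the second case above $J_n$ is half-bounded and $(v,a_n)\ne0$, so $(\mathrm{EX}_k)$ can replace Lemma 3.1.

### 3.3 Optimality conditions

We describe the subdifferential of TGV, then construct the multipliers, and finally combine the two.

#### 3.3.1 Subdifferential of the TGV functional

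Assumption (A) is not needed here. Let $d\ge2$, $1<p<\infty$ and $q=p/(p-1)$, and regard TGV as a functional on $L^p$.

**Definition 3.1.** Consider the space of fields $g\in L^q(\Omega,(\mathrm{Sym}^k)^m)$ whose weak divergences $\operatorname{div}^lg$, $l\le k$, are $q$-integrable, with norm $(\sum_{l=0}^k\|\operatorname{div}^lg\|_q^q)^{1/q}$. The closure of $\mathcal D_k$ in this space is denoted by $W_0^q(\operatorname{div}^k)$. We set
$$K=\big\{\operatorname{div}^kg\ \big|\ g\in W_0^q(\operatorname{div}^k),\ \|\operatorname{div}^lg\|_\infty\le\alpha_l\text{ for }0\le l<k\big\}.$$

The space $W_0^q(\operatorname{div}^k)$ is reflexive, being isometric to a closed subspace of a product of $L^q$ spaces. The set $K$ is convex, and $K=-K$.

**Proposition 3.2.** *A function $w\in L^q$ belongs to $K$ if and only if $(u,w)\le\mathrm{TGV}(u)$ for all $u\in L^p$.*

*Proof.* Let $w=\operatorname{div}^kg$ with $g$ as in the definition of $K$, and let $g_l$ be the zero extension of $\operatorname{div}^lg$. Since $g$ is a limit of test fields, $\operatorname{div}g_l=g_{l+1}$ holds in distributions on all of $\mathbb R^d$ for $l<k$. With $\rho_j^\varepsilon=\varepsilon^{-d}\rho_j(\cdot/\varepsilon)$, put
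$$\psi_l^\varepsilon=\sum_j\varphi_j\,(\rho_j^\varepsilon*g_l)\qquad(0\le l\le k).$$
A point in the support of the $j$-th term lies in $\operatorname{supp}\varphi_j$ and has the form $z+\varepsilon y$ with $z\in\overline\Omega$ and $y\in B_j$. For small $\varepsilon$ this forces $z\in O_j$, so the point lies in $\Omega$ by (2). Thus $\psi_l^\varepsilon\in\mathcal D_{k-l}$.

Let $l<k$. On $\Omega$, each value of $\psi_l^\varepsilon$ is an average of values of $g_l$, so $\|\psi_l^\varepsilon\|_\infty\le\alpha_l$. Since $g_l$ is bounded, (1) gives, as $\varepsilon\to0$,
$$\operatorname{div}\psi_l^\varepsilon-\psi_{l+1}^\varepsilon=\sum_j(\rho_j^\varepsilon*g_l)(\nabla\varphi_j,\cdot)\ \longrightarrow\ g_l\Big(\nabla\sum_j\varphi_j,\cdot\Big)=0$$
in $L^s(\Omega)$ for every $s<\infty$. As $\psi_k^\varepsilon\to w$ in $L^q$, it follows that $\operatorname{div}\psi_{k-1}^\varepsilon\to w$ in $L^q$. Passing to the limit in (4) yields $(u,w)\le\mathrm{TGV}(u)$ for every $u\in L^p$ with finite TGV. For all other $u$ the inequality is trivial.

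For the converse we first note that $K$ is closed. If $\operatorname{div}^kg^i\to w$ in $L^q$ with $g^i$ as in the definition of $K$, then $(g^i)_i$ is bounded in $W_0^q(\operatorname{div}^k)$. A weak cluster point $g$ satisfies $\operatorname{div}^kg=w$. It also obeys the pointwise bounds, because these define a closed convex set. Hence any $w\notin K$ can be separated from $K$, which gives $u\in L^p$ with
$$(u,w)>\sup_{w'\in K}(u,w')\ge\mathrm{TGV}(u).\qquad\square$$

This recovers [8, Theorem 3.1].

**Theorem 3.1.** *Let $u\in L^p$ and $w\in L^q$. Then $w\in\partial\mathrm{TGV}(u)$ if and only if $u\in\mathrm{BV}$, $w\in K$ and $\mathrm{TGV}(u)=(u,w)$.*

*Proof.* By definition, $w\in\partial\mathrm{TGV}(u)$ means that $\mathrm{TGV}(u)<\infty$ and $\mathrm{TGV}(v)\ge\mathrm{TGV}(u)+(v-u,w)$ for all $v$. The choices $v=0$ and $v=2u$ show that this is equivalent to $\mathrm{TGV}(u)=(u,w)$ together with $(v,w)\le\mathrm{TGV}(v)$ for all $v$. Now apply Corollary 2.1 and Proposition 3.2. □

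#### 3.3.2 Multipliers for the data constraints

From now on $d=p=q=2$. We use the following standard fact [13, Theorem 27.4]. If a finite convex function $h$ on a Euclidean space attains its minimum over a convex set $Q$ at $\hat z$, then there is a vector $\lambda$ with $-\lambda\in\partial h(\hat z)$ and $\lambda\cdot(z-\hat z)\le0$ for all $z\in Q$.

**Proposition 3.3.** *Assume* (A) *and let $\hat u$ solve* (5). *Then there is a finitely supported sequence $\lambda$ such that $-\sum_n\lambda_na_n\in\partial\mathrm{TGV}(\hat u)$ and*

$$\lambda_n\big(\tau-(A\hat u)_n\big)\le0\qquad\text{for all }n\in\mathbb N,\ \tau\in J_n.\tag{7}$$

*Proof.* By Proposition 3.1, $\hat u\in U_D$ and $\mathrm{TGV}(\hat u)<\infty$. Take $F$ and $\delta$ from Lemma 3.1 for $\hat u$. If $u\in U_F$, then $\hat u+t(u-\hat u)\in U_D$ for every $t\in(0,1)$ with $t\|A(u-\hat u)\|_{\ell^2}\le\delta$. By convexity, $\hat u$ therefore minimizes TGV on $U_F$.

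Write $A_Fu=((Au)_n)_{n\in F}$ and define
$$h(z)=\inf\{\mathrm{TGV}(u)\mid u\in L^2,\ A_Fu=z\}\qquad(z\in\mathbb R^F).$$
This function is convex and non-negative. It is finite, because $\sum_{n\in F}z_n\tilde a_n\in\mathrm{BV}$ is a competitor. Its minimum over the box $Q=\prod_{n\in F}J_n$ equals $\mathrm{TGV}(\hat u)$ and is attained at $\hat z=A_F\hat u$.

Take $\lambda\in\mathbb R^F$ from the fact above and extend it by zero. Varying one coordinate in $Q$ at a time gives (7). With $w=\sum_n\lambda_na_n$ we have, for all $u\in L^2$,
$$\mathrm{TGV}(u)\ge h(A_Fu)\ge h(\hat z)-\lambda\cdot(A_Fu-\hat z)=\mathrm{TGV}(\hat u)-(u-\hat u,w).\qquad\square$$

#### 3.3.3 Optimality system

The following is [8, Theorem 3.3] without the hypothesis $(\mathrm{EX}_k)$.

**Theorem 3.2.** *Assume* (A). *Then* (5) *has a solution, and the following statements about $\hat u\in L^2$ are equivalent.*

1. *$\hat u$ solves* (5), *or equivalently, $\hat u$ minimizes $\mathrm{TGV}^k_\alpha$ on $U_D$.*

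2. *$\hat u\in\mathrm{BV}\cap U_D$, and there are $g\in W_0^2(\operatorname{div}^k)$ and $\lambda\in\ell^2$ such that*

   (a) $\|\operatorname{div}^lg\|_\infty\le\alpha_l$ *for* $0\le l<k$,

   (b) $\mathrm{TGV}^k_\alpha(\hat u)=-(\hat u,\operatorname{div}^kg)$,

   (c) $\operatorname{div}^kg=\sum_n\lambda_na_n$ *and, for every $n$,*
   $$\begin{cases}\lambda_n\ge0&\text{if }(A\hat u)_n=\sup J_n\ne\inf J_n,\\ \lambda_n\le0&\text{if }(A\hat u)_n=\inf J_n\ne\sup J_n,\\ \lambda_n=0&\text{if }(A\hat u)_n\in\operatorname{int}J_n.\end{cases}\tag{8}$$

3. *$\hat u\in\mathrm{BV}\cap U_D$, and there is $g\in W_0^2(\operatorname{div}^k)$ satisfying* (a) *and* (b) *such that* (8) *holds for every $n$ with $(\operatorname{div}^kg,\tilde a_n)$ in place of $\lambda_n$.*

*Proof.* Existence is Proposition 3.1. Statements 2 and 3 are equivalent by the uniqueness of the expansion in Subsection 2.3. For $\hat u\in U_D$, the conditions (8) are a restatement of (7).

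If 1 holds, take $\lambda$ from Proposition 3.3 and put $w=\sum_n\lambda_na_n$. Theorem 3.1 gives $\hat u\in\mathrm{BV}$, $w\in-K=K$ and $\mathrm{TGV}(\hat u)=-(\hat u,w)$. This is statement 2.

If 2 holds, then $-\operatorname{div}^kg\in K$. For every $u\in U_D$, Proposition 3.2, (b), (c) and (7) give
$$\mathrm{TGV}(u)\ge-(u,\operatorname{div}^kg)=\mathrm{TGV}(\hat u)-\sum_n\lambda_n\big((Au)_n-(A\hat u)_n\big)\ge\mathrm{TGV}(\hat u).$$
Hence 1 holds. □

## 4 Conclusion

Existence and the optimality system for the model of Bredies and Holler follow from assumption (A) alone. Both the compactness needed for existence and the subdifferential of TGV come from estimate (4), which involves only smooth test fields. The constraints are handled by Lemma 3.1, which leaves finitely many of them to consider at each point. In applications such as those of [8, Section 4], it is therefore enough to verify (A).
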